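# EXACT IDENTIFICATION AND SEPARATION OF SCALES IN EVOLUTIONARY WAVELET SPECTRA

Claude

*Autonomous unpublished manuscript*

We study the locally stationary wavelet model, built on a known Daubechies wavelet with $N$ vanishing moments, with the local stationarity assumption removed. For processes with bounded variance, we determine exactly which amplitudes give the same covariance on $\mathbb Z$: the only ambiguity in the squared amplitudes is cycle spinning. We then construct a local quadratic statistic whose expectation is exactly a weighted average of the squared amplitudes at one scale, whatever the other scales may be. Suppose that the increments are independent and sub-Gaussian, and that the spectrum, in units of white noise, is at most $\varepsilon$ at the scale of interest and all finer scales, and at most $\Lambda\ge\varepsilon$ at the coarser ones. The statistic then has noise level $\varepsilon(\Lambda/\varepsilon)^{1/(4N)}$. For Gaussian increments, the resulting pointwise rates over Hölder classes of order at most one are minimax, uniformly in the scale. Given $\Lambda$, a locally adaptive version satisfies a nonasymptotic oracle inequality.

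**1. Introduction.** Many time series have a second order structure that changes over time, and changes differently at different scales. A standard model for such data is the *locally stationary wavelet* (LSW) process of Nason, von Sachs and Kroisandt (2000),

$$(1.1)\qquad X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}w_{jk}\,\psi_{jk}(t)\,\xi_{jk},$$

where the $\psi_{jk}$ are nondecimated wavelets and the $\xi_{jk}$ are orthonormal random variables. The object of interest is the power $w_{jk}^2$ at scale $j$ and location $k$.

The system $\{\psi_{jk}\}$ is redundant, which causes two difficulties. Different amplitudes can produce the same covariance, and the squared wavelet coefficients at one scale receive power from all the others. The established remedy for the first is the rescaled time of Dahlhaus (1997): one assumes that $w_{jk}^2$ is close to a regular function $S_j(k/T)$, the *evolutionary wavelet spectrum*, which is identified as $T\to\infty$. The remedy for the second is to multiply the wavelet periodogram by the inverse Gram matrix of the autocorrelation wavelets [Nason et al. (2000); see also Cardinali and Nason (2017)].

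This approach has been developed for Lipschitz amplitudes [Nason et al. (2000)], piecewise constant amplitudes [Fryzlewicz and Nason (2006)], series with trend [McGonigle, Killick and Nunes (2022)] and continuous time [Palasciano, Knight and Nason (2025)]. In each case regularity is imposed at every scale, and the correction is exact only in the limit.

Our starting point is the work of Van Bellegem and von Sachs (2008), who allow spectra of bounded variation and construct a pointwise adaptive estimator for Haar wavelets and Gaussian increments. They draw attention to three features of the problem. Their bias bound at one scale involves the variation of all scales over the whole record. In their simulation, a coarse scale disturbs the standard estimate of the finest one. Finally, since the process need not be invertible, they add artificial noise to their estimator. These observations raise a common question: *to what extent can one scale of the spectrum be separated from the others?*

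We answer it for every Daubechies wavelet, at three levels.

*Identification.* Among processes with bounded variance, the covariance on $\mathbb Z$ determines, and is determined by, the numbers $w_{jk}^2+w_{j,k+2^{j-1}}^2-w_{j-1,k}^2$ (Theorem 1). In particular, the average of $w_{jk}^2$ over any $2^j$ consecutive locations is identified, with no smoothness assumption and no limit.

*Bias.* There is an explicit local quadratic statistic whose expectation involves scale $j$ alone, for arbitrary amplitudes at all scales (Theorem 2).

*Noise.* The other scales still affect the variance, but the coarser ones do so much less than for the corrected periodogram. Suppose that $2^\ell w_{\ell k}^2$ is at most $\varepsilon$ for $\ell\le j$ and at most $\Lambda\ge\varepsilon$ for $\ell>j$. For Gaussian increments, the pointwise minimax rates at scale $j$, over Hölder classes of order at most one, are those of a regression with $T/2^j$ observations and noise level

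$$(1.2)\qquad \sigma(\varepsilon)=\varepsilon^{1-1/(4N)}\Lambda^{1/(4N)}$$

(Theorem 3). The gain comes from the zeros of the wavelet filters, which are also the source of noninvertibility. Theorem 4 gives a pointwise adaptive version for known $\Lambda$.

Several ingredients have precedents. The view of the nondecimated system as a union of shifted orthonormal bases is taken from Coifman and Donoho (1995) and Nason and Silverman (1995). Our cancellation identity (3.1) has the algebraic form of the cross-relation in blind channel identification [Xu, Liu, Tong and Kailath (1995)]. Exponents like the one in (1.2) are familiar for a scale parameter observed in noise whose relative spectrum has a zero [Gloter and Jacod (2001), Sabel and Schmidt-Hieber (2014)]. Here, however, the noise has an unknown and arbitrarily nonstationary covariance. The adaptive procedure is a version of the method of Lepski (1990).

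Section 2 presents the model and the identification theorem. Section 3 constructs the estimator and establishes its optimality. Section 4 treats adaptation, and Section 5 gives an example. The proofs are in the appendices.

**2. Wavelet processes without local stationarity.**

2.1. *The nondecimated wavelet system.* Write $\hat a(\omega)=\sum_t a(t)e^{-i\omega t}$. Let $h$ be a real Daubechies low-pass filter with $N\ge1$ vanishing moments, supported on $\{0,\dots,2N-1\}$, and put $g(t)=(-1)^th(2N-1-t)$. The Haar, extremal phase and least asymmetric filters are all allowed. They satisfy

$$(2.1)\qquad P(\omega):=\tfrac12|\hat h(\omega)|^2=1-c_N\int_0^\omega\sin^{2N-1}u\,du,$$

where $c_N$ is such that $P(\pi)=0$ [Daubechies (1992), Chapter 6]. In particular, $P(\omega)+P(\omega+\pi)=1$.

Let $\phi_0$ be the unit impulse and define

$$\hat\phi_j(\omega)=\hat h(2^{j-1}\omega)\hat\phi_{j-1}(\omega),\qquad \hat\psi_j(\omega)=\hat g(2^{j-1}\omega)\hat\phi_{j-1}(\omega),\qquad j\ge1.$$

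These sequences have unit norm and are supported in $[0,2N2^j)$. Set $\psi_{jk}(t)=\psi_j(t-k)$ and $\phi_{jk}(t)=\phi_j(t-k)$. Up to time reversal, our scale $j$ is the scale $-j$ of Van Bellegem and von Sachs (2008).

With $(u\otimes u)(t,t')=u(t)u(t')$, orthonormality of the filter bank gives, for every $a\in\mathbb Z$,

$$(2.2)\qquad \sum_{k\equiv a\ (2^j)}(\psi_{jk}\otimes\psi_{jk}+\phi_{jk}\otimes\phi_{jk})=\sum_{k\equiv a\ (2^{j-1})}\phi_{j-1,k}\otimes\phi_{j-1,k}.$$

2.2. *The process and what it identifies.*

DEFINITION 1. A *wavelet process* is a process (1.1), $t\in\mathbb Z$, in which the $\xi_{jk}$ are real, centered and orthonormal, and the deterministic array $s_{jk}=w_{jk}^2$ satisfies

$$(2.3)\qquad \sup_t\sum_{j,k}s_{jk}\psi_{jk}(t)^2<\infty.$$

Condition (2.3) says only that $\operatorname{Var}X_t$ is bounded. The covariance matrix is $\Sigma_s=\sum_{j,k}s_{jk}\,\psi_{jk}\otimes\psi_{jk}$. With the convention $s_{0k}=0$, define

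$$(\mathcal Ds)_{jk}=s_{jk}+s_{j,k+2^{j-1}}-s_{j-1,k},\qquad j\ge1,\ k\in\mathbb Z.$$

THEOREM 1. *Two wavelet processes built on the same Daubechies wavelet, with arrays $s$ and $s'$, have the same covariance on $\mathbb Z$ if and only if $\mathcal Ds=\mathcal Ds'$.*

The criterion does not depend on the wavelet. It says that $s'_{jk}-s_{jk}=\mu(k+2^j\mathbb Z)$, where $\mu$ is a finitely additive signed set function on the dyadic residue classes with $\mu(\mathbb Z)=0$.

COROLLARY 1. *For wavelet processes, the following hold.*

(a) *The covariance determines $2^{-j}\sum_{k=t}^{t+2^j-1}s_{jk}$ for every $j$ and $t$.*

(b) *Suppose that, for infinitely many $j$, $s_{jk}$ vanishes at $2^j$ consecutive locations. Then no other nonnegative array has the same covariance.*

(c) *The covariance is the identity if and only if $s_{jk}=\mu(k+2^j\mathbb Z_2)$ for a probability measure $\mu$ on the $2$-adic integers $\mathbb Z_2$.*

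In (c), a point mass selects one shifted decimated wavelet basis. The uniform measure gives the usual white noise spectrum $s_{jk}=2^{-j}$. Thus all the nonuniqueness in the model comes from redistributing weight among shifts of the basis, that is, from cycle spinning.

Part (a) supplies a definition of the evolutionary wavelet spectrum that needs no rescaled time. Part (b) applies, for example, when finitely many scales are active, or when the amplitudes vanish outside $0\le k<T$.

**3. An estimator that separates the scales.** Theorem 1 uses the covariance on the whole line. We now suppose that only $X_0,\dots,X_{T-1}$ are observed. It is convenient to work with the *levels*

$$b_{jk}=2^js_{jk},\qquad b_j=(b_{jk})_{k\in\mathbb Z},$$

so that $b\equiv1$ is standard white noise.

3.1. *A periodogram that ignores the coarser scales.* Put $\omega_j=2\pi2^{-j}$, and let $(\mathcal M_ja)(t)=e^{i\omega_jt}a(t)$ denote modulation. For $\ell>j$ we have $\hat\psi_\ell(\omega)=\hat\phi_j(\omega)\hat\psi_{\ell-j}(2^j\omega)$, and the second factor has period $\omega_j$. Therefore

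$$(3.1)\qquad \phi_j*\mathcal M_j\psi_\ell=(\mathcal M_j\phi_j)*\psi_\ell\qquad\text{for all }\ell>j.$$

For the coarse scales, modulating the signal has the same effect as modulating the filter. We shall do both and subtract.

Fix an integer $m\ge1$, which will control the frequency resolution. Let $\chi_j$ be the $(N+1)$-fold convolution power of the uniform distribution on $\{0,\dots,m2^j-1\}$. Define

$$U_j=\chi_j*\phi_j*\mathcal M_jX,\qquad V_j=\chi_j*(\mathcal M_j\phi_j)*X,$$

$$I_j=\nu_j^{-1}\big(|U_j|^2-|V_j|^2\big),$$

and the deterministic kernels

$$(3.2)\qquad \kappa_{j\ell}=\nu_j^{-1}2^{-\ell}\big(|\chi_j*\phi_j*\mathcal M_j\psi_\ell|^2-|\chi_j*(\mathcal M_j\phi_j)*\psi_\ell|^2\big).$$

The constant $\nu_j$ is chosen so that $\sum_t\kappa_{jj}(t)=1$.

PROPOSITION 1. *There are a power of two $m_0$ and a constant $c>0$, depending only on $N$, such that for all $m\ge m_0$ and $j\ge1$,*

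$$(3.3)\qquad \nu_j\ge c/m,\qquad\|\kappa_{jj}\|_1\le1.01,\qquad\sum_{\ell<j}0.73^{\,j-\ell}\|\kappa_{j\ell}\|_1\le1.$$

*Moreover, for every wavelet process,*

$$(3.4)\qquad \mathrm E\,I_j=\sum_{\ell\le j}\kappa_{j\ell}*b_\ell.$$

3.2. *The estimator and its properties.* The system (3.4) is finite and triangular. Since convolutions commute, the finer scales can be eliminated without any division.

Let $\Delta_{r,j}$ be the convolution of the kernels $\kappa_{\ell\ell}$ over $r<\ell<j$, an empty convolution being $\phi_0$. Define recursively

$$(3.5)\qquad L_j=\Delta_{0,j}*I_j-\sum_{r=1}^{j-1}\kappa_{jr}*\Delta_{r,j}*L_r.$$

For an interval $\mathcal R=\{a+1,\dots,a+n\}$, let $F$ be the probability weights proportional to $(n/4-|t-a-3n/4|)_+$. Our estimator is

$$Q_{j,\mathcal R,m}=\sum_tF(t)L_j(t).$$

Its expectation requires no further hypothesis. Its fluctuations are studied under the following two assumptions.

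ASSUMPTION 1. The $\xi_{jk}$ are independent, and $\mathrm E\exp(\xi_{jk}^2/B^2)\le2$ for a constant $B$.

ASSUMPTION 2. There is a constant $\Lambda$ such that $b_{jk}\le\Lambda$ for all $j$ and $k$.

Assumption 2 is a short memory condition and imposes no regularity in time. From now on, $c$ and $C$ denote positive constants that depend only on $N$ and, where Assumption 1 is used, on $B$.

THEOREM 2. *Let $m\ge m_0$, and let $\mathcal R$ have length $n\ge100Nm2^j$. Then $Q_{j,\mathcal R,m}$ depends only on $(X_t)_{t\in\mathcal R}$ and has the following properties.*

(a) *There is a real kernel $K$, not depending on the amplitudes, such that for every wavelet process*

$$\mathrm E\,Q_{j,\mathcal R,m}=\sum_{k\in\mathcal R}K(k)\,b_{jk}.$$

*It is supported in $\mathcal R$ and satisfies $\sum_kK(k)=1$ and $\|K-F\|_\infty\le Cm2^j/n^2$. In particular, $\|K\|_1\le C$.*

(b) *Suppose that Assumptions 1 and 2 hold, and that $b_{\ell k}\le\varepsilon$ for $\ell\le j$ and $k\in\mathcal R$. Then, for every $x>0$, with probability at least $1-2e^{-x}$,*

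$$(3.6)\qquad |Q_{j,\mathcal R,m}-\mathrm E\,Q_{j,\mathcal R,m}|\le C\,(\varepsilon+\Lambda m^{-2N})\left(\sqrt{\frac{xm2^j}{n}}+\frac{xm2^j}{n}\right).$$

If $b_j$ is constant on $\mathcal R$, the estimator is exactly unbiased, however the other scales behave. The weights $K$ may take negative values, but their negative part has mass $O(m2^j/n)$. Choosing $m$ of order $(\Lambda/\varepsilon)^{1/(2N)}$ in (3.6) gives the noise level (1.2).

REMARK 1. The models of Van Bellegem and von Sachs (2008) satisfy Assumption 2 with $\Lambda$ independent of $T$. Their Assumption 1 bounds the local spectral density $\sum_\ell S_\ell(z)|\hat\psi_\ell|^2$, and hence bounds $2^jS_j(z)$ by Lemma A.1(c) below. Their conditions (2.2) and (2.4) transfer this bound to $2^jw_{jk}^2$. Our target $s_{jk}$ differs from their $S_j(k/T)$ by $O(1/T)$.

3.3. *Optimality.* Fix a scale $j$ and a point $t\in\{0,\dots,T-1\}$. For $0<\alpha\le1$, $H\ge0$ and $0<\varepsilon\le\Lambda$, let $\mathcal H$ be the class of arrays that satisfy Assumption 2 and

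$$b_{\ell k}\le\varepsilon\quad(\ell\le j,\ k\in\mathbb Z),\qquad |b_{jk}-b_{jt}|\le H\left|\frac{k-t}T\right|^\alpha\quad(0\le k<T).$$

Only scale $j$ is required to be regular. For $x\ge1$, put $y=x2^j/T$ and $\sigma=\sigma(\varepsilon)$, and set

$$\rho_0=\max\big\{\sigma\sqrt y,\ H^{1/(2\alpha+1)}(\sigma^2y)^{\alpha/(2\alpha+1)}\big\},\qquad\rho=\min\{\varepsilon,\rho_0\}.$$

THEOREM 3. (a) *Under Assumption 1, there is an estimator $\tilde b$, depending on $x$ and the parameters of $\mathcal H$, such that*

$$\sup_{\mathcal H}\Pr(|\tilde b-b_{jt}|>C\rho)\le2e^{-x}.$$

(b) *For independent Gaussian increments, every estimator $\tilde b$ satisfies*

$$\sup_{\mathcal H}\Pr(|\tilde b-b_{jt}|\ge c\rho)\ge\tfrac14e^{-x}.$$

*This holds already on a subclass in which all scales other than $j$ are known and constant in time.*

The constants do not depend on $j,T,x,\alpha,H,\varepsilon$ or $\Lambda$. So in the minimax sense, it costs only a constant factor that the other scales are unknown and arbitrarily irregular.

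**4. Pointwise adaptive estimation.** The best choice of $(n,m)$ depends on the local regularity and the local size of the spectrum. We select both from the data by intersecting confidence sets, in the spirit of Goldenshluger and Nemirovski (1997).

4.1. *The estimation procedure.* Fix $t$, $x\ge1$ and scales $j_0\le j$. We estimate the vector $\beta=(b_{\ell t})_{j_0\le\ell\le j}$, and write $|\cdot|_\infty$ for the maximum norm.

ASSUMPTION 3. The constants $B$ and $\Lambda$ are known. If $j_0>1$, we also know $\varepsilon_0\le\Lambda$ such that $b_{\ell k}\le\varepsilon_0$ for all $\ell<j_0$ and all $k$. If $j_0=1$, we set $\varepsilon_0=0$.

The choice $\varepsilon_0=\Lambda$ is always valid for $j_0>1$. For each power of two $n\le T$, fix an interval $\mathcal R_n\subset\{0,\dots,T-1\}$ of length $n$ that contains $t$. For a constant $\eta$, put

$$y_n=x2^j/n,\qquad\tau_{n,m}=\eta\sqrt{my_n}.$$

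A pair $(n,m)$ of powers of two is *admissible* if $n\le T$, $m\ge m_0$ and $\tau_{n,m}\le1/2$. A vector $\theta\in[0,\Lambda]^{j-j_0+1}$ is *accepted at $n$* if

$$(4.1)\qquad \max_{j_0\le\ell\le j}|Q_{\ell,\mathcal R_{n'},m}-\theta_\ell|\le\tau_{n',m}\big(\varepsilon_0+|\theta|_\infty+\Lambda m^{-2N}\big)$$

for all admissible $(n',m)$ with $n'\le n$.

Take the largest power of two $n\le T$ at which some vector is accepted. Let $\tilde\beta=(\tilde b_{\ell t})$ be the lexicographically smallest vector accepted there.

4.2. *Properties of the estimator.* Define the local level and the local oscillation by

$$\varepsilon_t=\varepsilon_0+|\beta|_\infty,$$

$$\Omega_t(n)=\max\{|b_{\ell k}-b_{\ell t}|:\ j_0\le\ell\le j,\ 0\le k<T,\ |k-t|<n\}.$$

THEOREM 4. *Suppose that Assumptions 1–3 hold. There is a choice of $\eta$, depending only on $N$ and $B$, such that with probability at least $1-2(\log_2T)^3e^{-x}$,*

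$$(4.2)\qquad |\tilde\beta-\beta|_\infty\le C\min_{1\le n\le T}\left\{\Omega_t(n)+\sigma(\varepsilon_t)\sqrt{\frac{x2^j}n}+\Lambda\Big(\frac{x2^j}n\Big)^{2N}\right\}.$$

With $j_0=j$, the bound involves the regularity of scale $j$ alone. With $j_0=1$, no separate bound on the finer scales is needed, but their oscillation enters. The regularity of the coarser scales never appears.

COROLLARY 2. *Under the assumptions of Theorem 4, the following hold.*

(a) *Suppose that $b\in\mathcal H$, $\varepsilon_0\le\varepsilon$ and $\rho_0\le\varepsilon$, and that the Hölder condition in $\mathcal H$ holds at each scale $j_0,\dots,j$. Then the right-hand side of (4.2) is at most $C\rho$.*

(b) *Let $j_0=j$, $y=x2^j/T$ and $\mathrm{TV}_j=\sum_{k=1}^{T-1}|b_{jk}-b_{j,k-1}|$. With probability at least $1-2T(\log_2T)^3e^{-x}$,*

$$\frac1T\sum_{t=0}^{T-1}(\tilde b_{jt}-b_{jt})^2\le C\big\{(\Lambda^2\,\mathrm{TV}_j\,y)^{2/3}+\Lambda^2y\big\}.$$

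The condition $\rho_0\le\varepsilon$ excludes only the range in which the estimator $0$ is already minimax. Under the conditions of (a), the procedure therefore attains the rate of Theorem 3 without using $\alpha$ or $H$, and also without using $\varepsilon$ when $j_0=1$. At a given confidence level, the price is to replace $x$ by $x+3\log\log_2T$.

**5. An example.** Consider the stationary Gaussian process with levels $\varepsilon$ at scales $\ell\le j$ and $\Lambda$ at scales $\ell>j$. Its spectral density $f=\sum_\ell s_\ell|\hat\psi_\ell|^2$ is at least $\Lambda2^{-j}|\hat\phi_j|^2$ almost everywhere.

Take the usual corrected periodogram based on a fixed number $J\ge j$ of scales, and average it over $n$ locations. Its variance is asymptotic to $(\pi n)^{-1}\int_{-\pi}^\pi u^2f^2$, where $u$ is a nonzero linear combination of $|\hat\psi_1|^2,\dots,|\hat\psi_J|^2$. Its standard deviation therefore remains of order $\Lambda n^{-1/2}$, however small $\varepsilon$ is.

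By Theorem 3 with $H=0$, a scale of level at most $\varepsilon$ can in fact be estimated from $n$ observations with error $o_P(\varepsilon)$, uniformly over $\mathcal H$, if and only if

$$\frac\varepsilon\Lambda\Big(\frac n{2^j}\Big)^{2N}\to\infty.$$

At a fixed scale, the threshold is thus $n^{-2}$ for the Haar wavelet and $n^{-4}$ for the next Daubechies wavelet, in place of $n^{-1/2}$.

These are statements about rates. We have not optimized $m_0$ or $\eta$, and we make no claim about performance in small samples. The exact cancellation also requires that the wavelet generating the process be known.

## APPENDIX A: PROPERTIES OF THE WAVELET SYSTEM

Integrals without limits are over $[-\pi,\pi]$. Put

$$p_j(\omega)=2^{-j}|\hat\phi_j(\omega)|^2=\prod_{r=0}^{j-1}P(2^r\omega),\qquad q_j=2^{-j}|\hat\psi_j|^2=p_{j-1}-p_j.$$

These functions are even and take values in $[0,1]$. Also, $p_j(0)=1$ and $p_j(\omega_j)=0$ for $j\ge1$.

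LEMMA A.1. (a) *We have $\sum_{\ell\le j}q_\ell=1-p_j$, and $\sum_{\ell>j}q_\ell=p_j$ almost everywhere. For $2\pi$-periodic $G\ge0$,*

$$\int p_j(\omega)G(2^j\omega)\,d\omega=2^{-j}\int G.$$

(b) *The functions $p_j$ and $q_j$ are Lipschitz with constant $C2^j$. For $|\omega|\le\pi$,*

$$P(\pi+\omega)\ge c|\omega|^{2N},\qquad p_j(\omega-\omega_j)\le C|2^j\omega|^{2N}.$$

(c) *We have $q_j(\omega_j)\ge4/\pi^2$ and $\sum_{\ell<j}0.73^{\,j-\ell}q_\ell(\omega_j)\le0.98\,q_j(\omega_j)$.*

(d) *We have $\|\phi_j\|_\infty\le C2^{-j/2}$.*

PROOF. (a) Iterating $P(\omega)+P(\omega+\pi)=1$ gives $\sum_{r=0}^{2^j-1}p_j(\omega+r\omega_j)=1$, which proves the integral identity. In particular, $p_j$ decreases to $0$ almost everywhere. The two sums telescope.

(b) The Lipschitz bounds follow by differentiating the product. The other two follow from (2.1), because $P(\pi+\omega)=1-P(\omega)$ and $p_j(\omega-\omega_j)\le P(2^{j-1}\omega-\pi)$.

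(c) The function $P(\omega)-\cos^2(\omega/2)$ vanishes at $0$ and $\pi/2$. Its derivative is $\sin\omega\,(\frac12-c_N\sin^{2N-2}\omega)$, whose second factor is nonincreasing on $[0,\pi/2]$. So the function is nonnegative there. By Viète's formula,

$$q_j(\omega_j)=\prod_{r=1}^{j-1}P(\pi2^{-r})\ge\prod_{r\ge1}\cos^2(\pi2^{-r-1})=4/\pi^2.$$

For $j\ge2$, the equality $P(\pi/2)=1/2$ gives $q_{j-1}(\omega_j)=q_j(\omega_j)$. Hence

$$\sum_{\ell\le j-2}q_\ell(\omega_j)=1-2q_j(\omega_j)\le(\pi^2/4-2)\,q_j(\omega_j).$$

Finally, $0.73+0.73^2(\pi^2/4-2)<0.98$.

(d) We have $\phi_j(t)=2^{j/2}\int_{\mathbb R}\varphi(u)\varphi(2^ju-t)\,du$, where the Daubechies scaling function $\varphi$ is bounded and compactly supported. $\square$

## APPENDIX B: PROOFS

For matrices, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, $\|\cdot\|_{\rm spec}$ is the operator norm and $\preceq$ is the order of Hermitian matrices. We write $\mathcal T(f)$ for the convolution operator on $\ell^2(\mathbb Z)$ with symbol $f$. Thus $2^{-j}\sum_k\psi_{jk}\otimes\psi_{jk}=\mathcal T(q_j)$.

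**B.1. Proof of Theorem 1 and Corollary 1.** Call a real array $\delta$ *tame* if $|\delta|$ satisfies (2.3). The entries of $\Sigma_\delta$ are then absolutely convergent series. By the Cauchy–Schwarz inequality, $\Sigma_\delta(t,t')^2$ is at most a constant times

$$\sum_{j:\,2N2^j>|t-t'|}\ \sum_k|\delta_{jk}|\psi_{jk}(t')^2.$$

For fixed $t'$, this is the tail of a convergent series. So each column of $\Sigma_\delta$ tends to zero at $\pm\infty$.

Theorem 1 is the case $\delta=s'-s$, $\lambda=0$ of the next lemma.

LEMMA B.1. *Let $\delta$ be tame and $\lambda\in\mathbb R$, and set $\delta_{0k}=\lambda$. Then $\Sigma_\delta=\lambda\,\mathrm{Id}$ if and only if*

$$(\mathrm B.1)\qquad \delta_{jk}+\delta_{j,k+2^{j-1}}=\delta_{j-1,k}\qquad\text{for all }j\ge1,\ k\in\mathbb Z.$$

PROOF. *Sufficiency.* Comparing (B.1) at $k$ and $k+2^{j-1}$ shows, by induction, that $\delta_j$ has period $2^j$. Multiply (2.2) by $\delta_{ja}$, and sum over $a$ modulo $2^j$ and over $j\le J$. By (B.1) the result telescopes to

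$$(\mathrm B.2)\qquad \sum_{j\le J}\sum_k\delta_{jk}\,\psi_{jk}\otimes\psi_{jk}=\lambda\,\mathrm{Id}-\sum_k\delta_{Jk}\,\phi_{Jk}\otimes\phi_{Jk}.$$

Let $\bar\delta_j$ be the mean of $|\delta_{jk}|$ over a period. The average of $\sum_{j\le J}\sum_k|\delta_{jk}|\psi_{jk}(t)^2$ over $2^J$ consecutive values of $t$ is $\sum_{j\le J}\bar\delta_j$. Tameness therefore gives $\bar\delta_J\to0$. By Lemma A.1(d), each entry of the last sum in (B.2) is at most $C\bar\delta_J$ in absolute value. Hence $\Sigma_\delta=\lambda\,\mathrm{Id}$.

*Necessity at the first scale.* For $a\in\{0,1\}$, let $\mathsf H_a$ and $\mathsf G_a$ be the matrices with columns $\phi_{1,2n+a}$ and $\psi_{1,2n+a}$, $n\in\mathbb Z$. Their rows and columns are finitely supported, and

$$\mathsf H_a'\mathsf H_a=\mathsf G_a'\mathsf G_a=\mathrm{Id},\qquad \mathsf G_a'\mathsf H_a=0,\qquad \mathsf H_a\mathsf H_a'+\mathsf G_a\mathsf G_a'=\mathrm{Id}.$$

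Moreover, $\psi_{j+1,2k+a}=\mathsf H_a\psi_{jk}$.

It follows that every wavelet of scale $j\ge2$ is orthogonal to at least one of $\psi_{1k}$ and $\psi_{1,k+1}$. The same holds for every wavelet of scale $1$ other than these two. With $\gamma=\langle\psi_{10},\psi_{11}\rangle$, we get

$$\lambda\gamma=\psi_{1k}'\Sigma_\delta\psi_{1,k+1}=\gamma\,(\delta_{1k}+\delta_{1,k+1}).$$

Since $P$ is strictly decreasing on $[0,\pi]$, we have $\gamma=-\pi^{-1}\int P(\omega)\cos\omega\,d\omega\ne0$. This proves (B.1) for $j=1$. In particular, $\delta_{1,2k+a}=\lambda_a$ for two constants with $\lambda_0+\lambda_1=\lambda$.

*Passage to the next scale.* Put $\delta^a_{jk}=\delta_{j+1,2k+a}$. The identity $\psi_{jk}=\mathsf H_a'\psi_{j+1,2k+a}$ bounds $\psi_{jk}(n)^2$ by the sum of $\psi_{j+1,2k+a}(t)^2$ over the $2N$ points in the support of $\phi_{1,2n+a}$. So $\delta^a$ is tame.

Let $\mathsf M_a=\Sigma_{\delta^a}-\lambda_a\mathrm{Id}$. We have

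$$\Sigma_\delta=\sum_a(\lambda_a\mathsf G_a\mathsf G_a'+\mathsf H_a\Sigma_{\delta^a}\mathsf H_a'),\qquad \lambda\,\mathrm{Id}=\sum_a\lambda_a(\mathsf G_a\mathsf G_a'+\mathsf H_a\mathsf H_a').$$

Subtraction gives $\mathsf H_0\mathsf M_0\mathsf H_0'+\mathsf H_1\mathsf M_1\mathsf H_1'=0$. Multiply by $\mathsf G_{1-a}'$ on the left and by $\mathsf H_a$ on the right to obtain

$$(\mathsf G_{1-a}'\mathsf H_a)\,\mathsf M_a=0.$$

The matrix in parentheses is convolution with the odd lags of the cross-correlation of $g$ and $h$. It is nonzero, because the even lags vanish while $\hat g\,\overline{\hat h}\not\equiv0$.

Such a convolution annihilates no nonzero sequence that tends to zero at both ends. Indeed, the complex sequences of this kind in its kernel form a finite-dimensional space on which the shift is invertible. If this space were nonzero, it would contain an eigenvector $(z^n)_{n\in\mathbb Z}$ with $z\ne0$, and no such sequence tends to zero at both ends.

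Applying this to the columns of $\mathsf M_a$ gives $\Sigma_{\delta^a}=\lambda_a\mathrm{Id}$. Now (B.1) for $\delta$ at scale $j+1$ is the same as (B.1) for $\delta^0$ and $\delta^1$ at scale $j$. Induction on $j$, over all pairs $(\delta,\lambda)$ at once, completes the proof. $\square$

PROOF OF COROLLARY 1. (a) Use induction and the identity

$$\sum_{k=t}^{t+2^j-1}s_{jk}=\sum_{k=t}^{t+2^{j-1}-1}\{s_{j-1,k}+(\mathcal Ds)_{jk}\}.$$

(b) Let $s'$ give the same covariance and put $\delta=s'-s$. At each scale in question, $\delta_j$ has period $2^j$, sums to zero over a period and is nonnegative on a period. So it vanishes, and (B.1) then makes all finer scales vanish.

(c) By Lemma B.1, $\Sigma_s=\mathrm{Id}$ means that $s$ satisfies (B.1) with $\lambda=1$. These are the consistency conditions for a probability measure on $\mathbb Z_2$. Conversely, the array of such a measure satisfies (2.3) by (B.2). $\square$

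**B.2. Proof of Proposition 1.** Since $\mathcal M_j\psi_{\ell k}=e^{i\omega_jk}(\mathcal M_j\psi_\ell)(\cdot-k)$, orthonormality of the increments gives $\mathrm EI_j=\sum_{\ell\ge1}\kappa_{j\ell}*b_\ell$. By (3.1), $\kappa_{j\ell}=0$ for $\ell>j$. This proves (3.4), once we know that $\nu_j>0$.

Put $M=m2^j$. The formula for the Dirichlet kernel and the Cauchy–Schwarz inequality give

$$(\mathrm B.3)\qquad |\hat\chi_j(\omega)|\le\min\Big\{1,\frac\pi{M|\omega|}\Big\}^{N+1}\quad(|\omega|\le\pi),\qquad\|\chi_j\|_2^2\ge\frac1{(N+1)M}.$$

Let $\mu$ be the probability measure on $[-\pi,\pi]$ with density proportional to $|\hat\chi_j|^2$. By (B.3), $\int2^j|\omega|\,d\mu\le C/m$. Define

$$a^+_\ell=\int p_j(\omega)q_\ell(\omega-\omega_j)\,d\mu,\qquad a^-_\ell=\int p_j(\omega-\omega_j)q_\ell(\omega)\,d\mu.$$

Parseval's identity, applied to the two terms in (3.2), gives

$$\nu_j=2^j\|\chi_j\|_2^2\,(a_j^+-a_j^-),\qquad\|\kappa_{j\ell}\|_1\le\frac{a_\ell^++a_\ell^-}{|a_j^+-a_j^-|}.$$

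By Lemma A.1(a) and (b), and since $p_j(0)=1$ and $p_j(\omega_j)=0$,

$$\sum_{\ell\le j}\big\{|p_j(\omega)q_\ell(\omega-\omega_j)-q_\ell(\omega_j)|+p_j(\omega-\omega_j)q_\ell(\omega)\big\}$$

$$\le 1-p_j(\omega)+C\sum_{\ell\le j}2^\ell|\omega|+p_j(\omega-\omega_j)\le C2^j|\omega|.$$

Hence $\sum_{\ell\le j}\{|a_\ell^+-q_\ell(\omega_j)|+a_\ell^-\}\le C/m$, uniformly in $j$. For $m_0$ large enough, Lemma A.1(c) and (B.3) now give (3.3). $\square$

**B.3. Proof of Theorem 2.**

*Expectation.* We claim that $\mathrm EL_j=\Delta_{0,j+1}*b_j$. If this holds at all scales $r<j$, then (3.4), (3.5) and $\Delta_{r,j}*\Delta_{0,r+1}=\Delta_{0,j}$ give

$$\mathrm EL_j=\Delta_{0,j}*\Big(\sum_{r\le j}\kappa_{jr}*b_r-\sum_{r<j}\kappa_{jr}*b_r\Big)=\Delta_{0,j+1}*b_j.$$

Write $\check u(t)=u(-t)$. The formula in (a) then holds with $K=\check\Delta_{0,j+1}*F$, which sums to one.

*The weights.* Unfolding (3.5) gives $L_j=\sum_{\ell\le j}\gamma_{j\ell}*\Delta_{0,\ell}*I_\ell$, where

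$$\gamma_{\ell\ell}=\phi_0,\qquad\gamma_{j\ell}=-\sum_{r=\ell}^{j-1}\kappa_{jr}*\Delta_{r,j}*\gamma_{r\ell}\quad(\ell<j).$$

We have $\|\gamma_{j\ell}\|_1\le1.39^{\,j-\ell}$. This follows by induction from (3.3) and $1.01/1.39<0.73$, since

$$\|\gamma_{j\ell}\|_1\le\sum_{r=\ell}^{j-1}\|\kappa_{jr}\|_1\,1.01^{\,j-r}\,1.39^{\,r-\ell}\le1.39^{\,j-\ell}\sum_{r<j}0.73^{\,j-r}\|\kappa_{jr}\|_1.$$

Put $D_r=6Nm2^r$. The kernels $\kappa_{r\ell}$, $\ell\le r$, and the filters defining $I_r$ are supported in $[0,D_r]$. The weights $F$ are bounded by $C/n$ and have Lipschitz constant at most $C/n^2$. We use the telescoping identity

$$\Delta_{0,\ell}-\phi_0=\sum_{0<r<\ell}(\kappa_{rr}-\phi_0)*\Delta_{r,\ell}.$$

Each $\kappa_{rr}$ sums to one, so $\|\check\kappa_{rr}*F-F\|_\infty\le CD_r/n^2$. Therefore

$$(\mathrm B.4)\qquad \|\check\Delta_{0,\ell}*F-F\|_\infty\le\frac C{n^2}\sum_{r<\ell}1.01^{\,\ell-r}D_r\le\frac{Cm2^\ell}{n^2}.$$

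Taking $\ell=j+1$ gives the bound on $K-F$. We also obtain

$$(\mathrm B.5)\qquad Q_{j,\mathcal R,m}=\sum_{\ell\le j}\sum_tF_\ell(t)I_\ell(t),\qquad\|F_\ell\|_\infty\le C\,1.39^{\,j-\ell}/n,$$

where $F_\ell=\check\gamma_{j\ell}*\check\Delta_{0,\ell}*F$.

*Supports.* By induction, $\gamma_{j\ell}$ is supported in $[0,D_{\ell+1}+\dots+D_j]$. Moreover, $D_1+\dots+D_j\le n/8$, and $F$ is supported in $(a+n/2,a+n)$. So the supports of $K$ and of the $F_\ell$, and all observation times used in (B.5), lie in $(a+3n/8,a+n]$. This completes (a). It also shows that a wavelet $\psi_{\ell k}$ with $\ell\le j$ can affect these observations only if $k\in\mathcal R$.

*Fluctuations.* Set to zero the amplitudes of all wavelets that do not affect the observations used. The estimator is unchanged, and now $b_{\ell k}\le\varepsilon$ for $\ell\le j$ and every $k$. By Lemma A.1(a),

$$\Sigma_s\preceq\mathcal T(\varepsilon+\Lambda p_j)\preceq\mathcal T(\varepsilon+\Lambda p_\ell),\qquad\ell\le j.$$

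The Hermitian covariance operators of $U_\ell$ and $V_\ell$ are therefore dominated by the convolution operators with symbols

$$2^\ell|\hat\chi_\ell(\omega)|^2p_\ell(\omega)\{\varepsilon+\Lambda p_\ell(\omega-\omega_\ell)\}\quad\text{and}\quad2^\ell|\hat\chi_\ell(\omega)|^2p_\ell(\omega-\omega_\ell)\{\varepsilon+\Lambda p_\ell(\omega)\}.$$

In both symbols, $\Lambda$ is multiplied by $p_\ell(\omega-\omega_\ell)$. Put $v=\varepsilon+\Lambda m^{-2N}$ and $M=m2^\ell$. By Lemma A.1(b), (B.3) and $\nu_\ell\ge c/m$, each symbol divided by $\nu_\ell$ is at most

$$CM|\hat\chi_\ell(\omega)|^2\big(\varepsilon+\Lambda m^{-2N}|M\omega|^{2N}\big)\le CMv\min\{1,|M\omega|^{-2}\}.$$

A principal submatrix of $\mathcal T(f)$ of order $n$ has spectral norm at most $\|f\|_\infty$ and squared Hilbert–Schmidt norm at most $n(2\pi)^{-1}\int f^2$. Both norms are monotone on nonnegative definite matrices. Thus, writing $(U_\ell(t))_{t\in\mathcal R}=\mathsf U_\ell\xi$,

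$$\nu_\ell^{-1}\|\mathsf U_\ell\mathsf U_\ell^*\|_{\rm spec}\le Cvm2^\ell,\qquad\nu_\ell^{-1}\|\mathsf U_\ell\mathsf U_\ell^*\|_2\le Cv\sqrt{nm2^\ell}.$$

The same bounds hold for the corresponding matrix $\mathsf V_\ell$.

By (B.5), the estimator equals $\xi'\mathsf A\xi$, where

$$\mathsf A=\sum_{\ell\le j}\nu_\ell^{-1}\operatorname{Re}\big\{\mathsf U_\ell^*\operatorname{diag}(F_\ell)\mathsf U_\ell-\mathsf V_\ell^*\operatorname{diag}(F_\ell)\mathsf V_\ell\big\}.$$

In either norm, $\|\mathsf U^*\operatorname{diag}(F_\ell)\mathsf U\|\le\|F_\ell\|_\infty\|\mathsf U\mathsf U^*\|$. Since $1.39<\sqrt2$, the sums over $\ell$ are geometric and give

$$\|\mathsf A\|_{\rm spec}\le Cvm2^j/n,\qquad\|\mathsf A\|_2\le Cv\sqrt{m2^j/n}.$$

The Hanson–Wright inequality [Rudelson and Vershynin (2013), Theorem 1.1] states that, for finitely many variables satisfying Assumption 1,

$$\Pr\big\{|\xi'\mathsf A\xi-\mathrm E\,\xi'\mathsf A\xi|>C(\|\mathsf A\|_2\sqrt x+\|\mathsf A\|_{\rm spec}\,x)\big\}\le2e^{-x}.$$

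This proves (3.6) for the process truncated at any scale $J$. As $J\to\infty$, the estimator computed from the truncated process converges in $L^1$, so (3.6) holds in general. $\square$

**B.4. Proof of Theorem 3.** Let

$$n_\star=T\min\{1,(\sigma^2y/H^2)^{1/(2\alpha+1)}\},$$

with $n_\star=T$ if $H=0$. Then

$$(\mathrm B.6)\qquad H(n_\star/T)^\alpha\le\rho_0=\sigma\sqrt{x2^j/n_\star},$$

and the inequality is an equality when $n_\star<T$.

*Upper bound.* Let $c_1\le1$ be a small constant. If $\rho_0\ge c_1\varepsilon$, take $\tilde b=0$. Otherwise, take $m=m_0\lceil(\Lambda/\varepsilon)^{1/(2N)}\rceil$ and $n=\lfloor n_\star\rfloor$. Then $\Lambda m^{-2N}\le\varepsilon$ and $m\le2m_0\sigma^2/\varepsilon^2$, so that $xm2^j/n_\star\le2m_0c_1^2$.

For $c_1$ small enough, Theorem 2 applies to an interval of length $n$ in the sample that contains $t$. The bias is at most $\|K\|_1H(n/T)^\alpha$, and the right-hand side of (3.6) is at most $C\sigma\sqrt{x2^j/n}$. By (B.6), both are at most $C\rho_0=C\rho$.

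For the lower bound we need the following estimate.

LEMMA B.2. *Let $\mathbb P_0$ be the Gaussian law of the sample with levels $\varepsilon/2$ at scales $\ell\le j$ and $\Lambda$ at scales $\ell>j$. Let $\mathbb P_1$ be obtained by adding $\zeta(k)$ to $b_{jk}$, where $\zeta$ is finitely supported and $|\zeta|\le\varepsilon/4$. Then*

$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le C2^{-j}\sigma^{-2}\|\zeta\|_2^2.$$

PROOF. On $\mathbb Z$, the first covariance is $\Sigma_0=\mathcal T(f)$, with

$$f=\tfrac\varepsilon2(1-p_j)+\Lambda p_j\ge\tfrac12(\varepsilon+\Lambda p_j).$$

Let $\Sigma_1$ be the second covariance, and put $\mathsf E=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Since $\pm(\Sigma_1-\Sigma_0)\preceq\frac\varepsilon4\mathcal T(q_j)$, we have $\|\mathsf E\|_{\rm spec}\le1/2$.

Let $\Pi$ embed $\mathbb R^T$ in $\ell^2(\mathbb Z)$. The analogue of $\mathsf E$ for the sample is $\mathsf W'\mathsf E\mathsf W$, where $\mathsf W=\Sigma_0^{1/2}\Pi(\Pi'\Sigma_0\Pi)^{-1/2}$ is an isometry. The divergence is $\frac12\sum\{u-\log(1+u)\}$, summed over the eigenvalues $u$ of this matrix. It is therefore at most $\|\mathsf E\|_2^2$.

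If $d(k)$ are the Fourier coefficients of $q_j/f$, then

$$\|\mathsf E\|_2^2=\sum_{k,k'}\zeta(k)\zeta(k')\,d(k-k')^2\le\frac{\|\zeta\|_2^2}{2\pi}\int(q_j/f)^2.$$

We have $q_j\le p_{j-1}$, $f\ge\varepsilon/2$ and $f(\omega)\ge\frac12p_{j-1}(\omega)\{\varepsilon+\Lambda P(2^{j-1}\omega)\}$. By Lemma A.1(a) and (b),

$$\int(q_j/f)^2\le\frac4\varepsilon\int\frac{p_{j-1}(\omega)\,d\omega}{\varepsilon+\Lambda P(2^{j-1}\omega)}\le\frac{8\cdot2^{-j}}\varepsilon\int_{\mathbb R}\frac{d\omega}{\varepsilon+c\Lambda\omega^{2N}}=C2^{-j}\sigma^{-2}.\qquad\square$$

*Lower bound.* For $c_2\le1/4$, take

$$\zeta(k)=\big(c_2\rho-H|(k-t)/T|^\alpha\big)_+\quad\text{for }0\le k<T,$$

and $\zeta(k)=0$ elsewhere. Both arrays in Lemma B.2 belong to $\mathcal H$, and their values of $b_{jt}$ differ by $c_2\rho$.

The support of $\zeta$ has at most $2n_\star+1$ points. This is clear if $n_\star=T$, and follows from the equality in (B.6) otherwise. Since $\rho\le\rho_0$ and $\rho\le\varepsilon\le\sigma$, the divergence is at most $Cc_2^2(2x+1)$. For small $c_2$, this is at most $x$.

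By the Bretagnolle–Huber inequality [Tsybakov (2009), Lemma 2.6], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence every estimator errs by at least $c_2\rho/2$, with probability at least $\frac14e^{-x}$, under one of the two laws. $\square$

**B.5. Proof of Theorem 4 and Corollary 2.** Take $\eta^2\ge25N$, so that every admissible pair satisfies the length condition of Theorem 2. Put

$$v_m=\varepsilon_t+\Lambda m^{-2N},\qquad r(n)=\sigma(\varepsilon_t)\sqrt{y_n}+\Lambda y_n^{2N}.$$

We have $v_m\ge\varepsilon_t^{1-1/(4N)}(\Lambda m^{-2N})^{1/(4N)}=\sigma(\varepsilon_t)/\sqrt m$. For admissible $(n,m)$ we also have $\sqrt{my_n}\ge(my_n)^{2N}$. Therefore

$$(\mathrm B.7)\qquad r(n)\le2v_m\sqrt{my_n}\le v_m\qquad\text{for all admissible }(n,m).$$

*The oracle window.* Let $n^*$ be the largest power of two not exceeding $T$ with $\Omega_t(n^*)\le r(n^*)$. It exists because $\Omega_t(1)=0$. If $n<2n^*$, then $r(n)\ge r(2n^*)$. If $2n^*\le n\le T$, then $\Omega_t(n)>r(2n^*)$. Since $r(2n^*)\ge4^{-N}r(n^*)$, it suffices to prove that

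$$|\tilde\beta-\beta|_\infty\le Cr(n^*).$$

*Acceptance of the true vector.* Let $(n,m)$ be admissible with $n\le n^*$. By monotonicity, $\Omega_t(n)\le r(n)$. So (B.7) gives $b_{\ell k}\le2v_m$ for $\ell\le j$ and $k\in\mathcal R_n$. For each $j_0\le\ell\le j$, Theorem 2 and (B.7) show that, with probability at least $1-2e^{-x}$,

$$|Q_{\ell,\mathcal R_n,m}-b_{\ell t}|\le C\Omega_t(n)+Cv_m\sqrt{my_n}\le C_1v_m\sqrt{my_n}.$$

The constant $C_1$ does not depend on $\eta$. We now fix $\eta=\max\{C_1,5\sqrt N\}$.

There are at most $(\log_2T)^3$ triples $(\ell,n,m)$. So, with the probability stated in the theorem, $\beta$ is accepted at $n^*$. On this event, $\tilde\beta$ is accepted at $n^*$ too.

*Conclusion.* If $(n^*,m_0)$ is not admissible, then $y_{n^*}\ge c$ and $r(n^*)\ge c\Lambda$. The result follows because $|\tilde\beta-\beta|_\infty\le\Lambda$.

Otherwise, put $d=|\tilde\beta-\beta|_\infty$. For every admissible $(n^*,m)$, condition (4.1) for the two vectors gives $d\le\tau_{n^*,m}(2v_m+d)$. Since $\tau_{n^*,m}\le1/2$,

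$$d\le4\eta\,v_m\sqrt{my_{n^*}}.$$

If some admissible $m$ satisfies $\Lambda m^{-2N}\le\varepsilon_t$, take the smallest one. As $\varepsilon_t\le2\Lambda$, it is at most $C(\Lambda/\varepsilon_t)^{1/(2N)}$, and we get $d\le C\sigma(\varepsilon_t)\sqrt{y_{n^*}}$. If there is none, take the largest admissible $m$. It is at least $c/y_{n^*}$, and we get $d\le C\Lambda y_{n^*}^{2N}$. In both cases $d\le Cr(n^*)$. $\square$

PROOF OF COROLLARY 2. (a) By (B.6), the condition $\rho_0\le\varepsilon$ means that $x2^j/n_\star\le(\varepsilon/\Lambda)^{1/(2N)}$. In particular, $n_\star\ge2$. For $n=\lfloor n_\star\rfloor$ we obtain $\Lambda y_n^{2N}\le C\sigma\sqrt{y_n}\le C\rho_0$. Moreover, $\Omega_t(n)\le\rho_0$ and $\varepsilon_t\le2\varepsilon$. Insert this value of $n$ in (4.2).

(b) We pass from pointwise to global risk in the manner of Lepski, Mammen and Spokoiny (1997). With the stated probability, (4.2) holds at every $t$. Since the error never exceeds $\Lambda$, it is at most $C_2\{\Omega_t(n)+\Lambda\sqrt{y_n}\}$ for every $n\le T$, where we may take $C_2\ge1$.

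For $\Lambda\sqrt y\le\lambda\le\Lambda$, take $n=\lceil\Lambda^2x2^j/\lambda^2\rceil\le T$. We have $\sum_t\Omega_t(n)\le2n\,\mathrm{TV}_j$. Hence the proportion of points $t$ at which the error exceeds $2C_2\lambda$ is at most $4\Lambda^2y\,\mathrm{TV}_j/\lambda^3$. For $\lambda>\Lambda$ there are no such points.

Put $\lambda_0=\max\{\Lambda\sqrt y,(\Lambda^2y\,\mathrm{TV}_j)^{1/3}\}$. Integrating the tail bound over $\lambda\ge\lambda_0$ shows that the average squared error is at most

$$C\big(\lambda_0^2+\Lambda^2y\,\mathrm{TV}_j/\lambda_0\big)\le C\lambda_0^2.\qquad\square$$

## REFERENCES

Cardinali, A. and Nason, G. P. (2017). Locally stationary wavelet packet processes: Basis selection and model fitting. *J. Time Ser. Anal.* **38** 151–174.

Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics. Lecture Notes in Statist.* **103** 125–150. Springer, New York.

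Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* **25** 1–37.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

Fryzlewicz, P. and Nason, G. P. (2006). Haar–Fisz estimation of evolutionary wavelet spectra. *J. R. Stat. Soc. Ser. B* **68** 611–634.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* **5** 225–242.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

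McGonigle, E. T., Killick, R. and Nunes, M. A. (2022). Modelling time-varying first and second-order structure of time series via wavelets and differencing. arXiv:2108.07550.

Nason, G. P. and Silverman, B. W. (1995). The stationary wavelet transform and some statistical applications. In *Wavelets and Statistics. Lecture Notes in Statist.* **103** 281–299. Springer, New York.

Nason, G. P., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *J. R. Stat. Soc. Ser. B* **62** 271–292.

Palasciano, H. A., Knight, M. I. and Nason, G. P. (2025). Continuous time locally stationary wavelet processes. *Biometrika* **112** asaf015.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

Sabel, T. and Schmidt-Hieber, J. (2014). Asymptotically efficient estimation of a scale parameter in Gaussian time series and closed-form expressions for the Fisher information. *Bernoulli* **20** 747–774.

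Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Van Bellegem, S. and von Sachs, R. (2008). Locally adaptive estimation of evolutionary wavelet spectra. *Ann. Statist.* **36** 1879–1924.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43** 2982–2993.
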